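# Solving Ill-Conditioned Positive Definite Systems with O(1) Expected Bit Operations per Nonzero per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical bound for the conjugate gradient method is $O(m\sqrt\kappa\log(1/\varepsilon))$ arithmetic operations for a positive definite matrix with $m$ nonzeros and condition number $\kappa$. In existing finite precision analyses, these operations act on words whose length grows at least like $\log\kappa$. We show that this growth can be avoided on average.

Suppose that the spectrum lies in a known interval $[1/\kappa,1]$, the right-hand side has norm at most one, and the data have $P$ fractional bits. Let $n$ be the dimension and $L=P+\log_2(n\kappa/\varepsilon)$. We give a randomized method that attains root mean square residual $\varepsilon$ in an expected $O(m(\sqrt\kappa+L^2)\log(1/\varepsilon))$ *bit* operations, counting all arithmetic but not addressing. For $\kappa\ge L^4$, this equals the classical arithmetic count. The method computes no inner products.

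If the number of nonzeros per row is bounded, the method also runs, with high probability, in $O((\sqrt\kappa+L^2)\log(n/\varepsilon))$ rounds on a network that has the graph of the matrix and carries one bit per link per round. In an explicit parameter range, this is optimal even among algorithms with unlimited messages and exact arithmetic.

## 1. Introduction

We consider $Ax=b$, where $A\in\mathbb R^{n\times n}$ is symmetric and has $m$ nonzeros, at most $N_A$ in any row. Throughout, $\|\cdot\|$ is the 2-norm, and we assume that

$$
\kappa^{-1}I\preceq A\preceq I,\qquad \|b\|\le1,\qquad A_{ij},\,b_i\in2^{-P}\mathbb Z. \tag{1.1}
$$

The bound $\kappa\ge4$ and the tolerance $0<\varepsilon\le1/2$ are given to the algorithm. We write $L=P+\log_2(n\kappa/\varepsilon)$.

Methods that converge at the worst-case rate of conjugate gradients (CG) take $O(\sqrt\kappa\log(1/\varepsilon))$ steps. The cost of a step, in arithmetic and in communication, depends on the word length. At the end of her paper on adaptive $s$-step CG, Carson [1] proposes choosing the precision separately for each block of iterations. Her bound lets the precision fall as the residual falls. However, it contains the condition number of $A$, and so requires at least its logarithm in bits in every block. The usual analysis of iterative refinement imposes the same minimum on the inner solver.

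This raises the question of how little precision is needed on average, when the schedule and the recurrence may both be chosen freely. Making the matrix-vector products inexpensive is only part of the problem. An iterate may change by one part in $\sqrt\kappa$ per step, so merely adding a correction to it appears to require $\Omega(\log\kappa)$ bits.

We show that all of the arithmetic can be done in constant average word length. Under (1.1), our results are as follows.

1. **Work.** For every sparsity pattern, an expected $O(m(\sqrt\kappa+L^2)\log(1/\varepsilon))$ bit operations give $\mathbb E\|b-Ax\|^2\le\varepsilon^2$. The constant is absolute, and addressing is not charged. For bounded $N_A$, there is a deterministic version (Theorem 5.1).
2. **Communication.** For bounded $N_A$, bit-serial processors joined by one-bit links finish in $O((\sqrt\kappa+L^2)\log(n/\varepsilon))$ rounds with high probability (Theorem 5.2). Unlimited messages save at most a constant factor in the worst case, in the range stated after Theorem 5.3.
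3. **Circuits.** For each sparsity pattern with bounded $N_A$, there is a randomized Boolean circuit of size $O(n(\sqrt\kappa+L^6)\log(n/\varepsilon))$ that solves the problem with high probability (Corollary 5.4).

The terms involving $L$ are of lower order when $\kappa$ grows like a power of $n$ and $P+\log(1/\varepsilon)=O(\log n)$, as is typical for discretized elliptic equations. The method attains the worst-case rate of CG. It does not reproduce the faster convergence of CG on favorable spectra.

Section 2 describes the cost models and the underlying recurrence, and section 3 reviews related work. Section 4 develops the method and bounds its rounding errors and word lengths. Section 5 proves the results above, and section 6 lists remaining questions.

## 2. Background: cost models and an accelerated recurrence

### 2.1. Cost models

Numbers are signed binary fixed-point strings of variable length, with no exponents. In counting *bit operations*, additions and shifts cost the length of the numbers involved, and multiplication costs the product of the lengths. Each random bit and each matrix digit read costs one operation. As in a flop count, we do not charge for locating operands, whose order is fixed in advance by the sparsity pattern.

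Write $j\sim i$ if $A_{ij}\ne0$. This includes $j=i$. In the *one-bit network*, processor $i$ holds row $i$ of $A$, the entry $b_i$, and the parameters of the method, and it must output $x_i$. It is a multitape Turing machine with access to random bits. In one round it makes one machine step and sends at most one bit to each neighbor. This model charges for all control and memory access, and it has no global reduction.

The letter $C$ denotes constants that may change from line to line. They are absolute, except in statements about bounded $N_A$, where they may depend on $N_A$.

### 2.2. The recurrence

Given a residual $r$, apply Nesterov's iteration [17], with momentum parameter one, to the growing right-hand side $tr$:

$$
Y_t=2X_{t-1}-X_{t-2},\qquad X_t=Y_t+(tr-AY_t)+e_t.
$$

Here $X_t=0$ for $t\le0$, and $e_t$ is an error. We will use $Y_T/T$ as an approximation to $A^{-1}r$.

The vectors $X_t$ need long words, so we work with their third backward differences $a_t$. With $p(j)=j(j+3)/2$, summation gives $Y_t=\sum_{\tau<t}p(t-\tau)a_\tau$ and $X_t-Y_t=\sum_{\tau\le t}a_\tau$. The iteration and its output become

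$$
a_t=tr-\sum_{\tau<t}\bigl(I+p(t-\tau)A\bigr)a_\tau+e_t,\qquad t=1,\dots,T, \tag{2.1}
$$

$$
y=\frac1T\sum_{\tau\le T}p(T-\tau)a_\tau. \tag{2.2}
$$

Two properties make this form useful. Errors are amplified in the sequence $(a_t)$ by a factor independent of $\kappa$, so the $a_t$ can be small integers. Also, $p$ is quadratic, so three vectors describe the effect of an entire block of steps on all later steps. Longer words are then needed only at the ends of longer blocks.

## 3. Related work

### 3.1. Relaxation and mixed precision

Inexact Krylov theory [20, 21] permits less accurate products as the residual decreases. Gratton, Simon, and Toint [5] apply this idea to quadratic minimization in variable precision. Carson and Gergelits [2] use higher precision for the Gram matrices in $s$-step methods.

Gradient sliding [13] and multi-timescale methods [22] evaluate different parts of an operator at different rates. Reading the trailing digits of $A$ infrequently is a related idea. Those analyses count oracle calls or communication rounds and treat the vector updates as exact.

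### 3.2. Bit complexity

Finite precision analyses of the Lanczos method [6, 16] give the $\sqrt\kappa$ rate with words of logarithmic length. To our knowledge, all previous bit complexity bounds at this rate for general positive definite matrices contain an additional factor of at least $\log\kappa$. Kelner [11] obtains $\widetilde O(mn\log(\kappa/\varepsilon))$ bit operations, which is better than our bound when $\sqrt\kappa$ is much larger than $n$. The compact multigrid method of Pan and Reif [18] uses few bits per unknown, but relies on a hierarchy of discretizations.

Our recursion resembles the binary cascade refinement of Kiełbasiński [12] and the dyadic evaluation of Volterra convolutions [8]. Passing moments up a tree and polynomials down it is familiar from the fast multipole method [7].

### 3.3. Quantized communication

Arranging for rounding errors to enter through differences is the principle of sigma-delta modulation [3]. Lin, Kostina, and Hassibi [15] retain accelerated rates with differentially quantized gradients, using vector quantizers and exact arithmetic at both ends of the channel. Li, Fu, Xie, and Zhang [14] obtain consensus with one-bit messages, at a rate that depends on the network size.

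Running times of locally synchronized networks with independent random delays are studied in [19]. Our delays are dependent, and we control them by the Gaussian linearization used in [10].

## 4. The nested $s$-step method

For a sequence of vectors, write $\|a\|^2=\sum_t\|a_t\|^2$.

### 4.1. A bound on error propagation

**Lemma 4.1.** *For arbitrary $r$ and $e$, the quantities in (2.1) and (2.2) satisfy*

$$
\|a\|\le2\sqrt T\,\|r\|+14\|e\|,\qquad
\|r-Ay\|\le\frac{\sqrt\kappa}{T}\|r\|+\frac{15}{\sqrt T}\|e\|.
$$

*Proof.* Work in an orthonormal eigenbasis, and consider an eigenvalue $\lambda=\sin^2\varphi$ with $0<\varphi\le\pi/2$. Put $c=\cos\varphi$. Extend (2.1) to all $t$ by setting $e_t=0$ for $t>T$.

With $D=1-z$, we have $\sum_{j\ge1}p(j)z^j=(1-D^2)/D^3$. Taking generating functions gives

$$
a(z)=\frac{zD}{Q}\,r+\frac{D^3}{Q}\,e(z),\qquad
Q=\lambda+(1-\lambda)D^2=(1-ce^{i\varphi}z)(1-ce^{-i\varphi}z).
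$$

The coefficients of $z/Q$ are $\sigma_0=0$ and $\sigma_t=c^{t-1}\sin(t\varphi)/\sin\varphi$. Thus $|\sigma_t|\le\lambda^{-1/2}\le\sqrt\kappa$. The coefficients of $zD/Q$ are

$$
\sigma_t-\sigma_{t-1}=c^{t-1}\cos((t-1)\varphi)-\lambda\sigma_{t-1},
$$

and so have modulus at most 2.

Next let $|z|\le1$. The two factors of $Q$ have moduli $|\sin\varphi\pm icD|$. Each is at least $1-c\ge\lambda/2$. The mean of their squares is $\lambda+(1-\lambda)|D|^2\ge|D|^2/4$, so the larger is at least $|D|/2$. Hence $|Q|\ge\lambda|D|/4$.

Since $|1-D^2|=|z(2-z)|\le3$, we also have $|D|^2\le|Q|+3\lambda$. Therefore

$$
|D|^3\le|D||Q|+3\lambda|D|\le14|Q|.
$$

By Parseval's identity, the part of $a$ due to $e$ has norm at most $14\|e\|$. This proves the first bound.

Finally, (2.1) at $t=T$ gives $T(r-Ay)=\sum_{t\le T}a_t-e_T$. The part of the sum due to $r$ is $\sigma_T(A)r$. The remaining terms have norm at most $(14\sqrt T+1)\|e\|$. This proves the second bound. ∎

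### 4.2. The algorithm

Let $d_j$ be the number of nonzeros in row $j$. Choose powers of two $\Delta_j$ and $T$, and define $u_\ell$, by

$$
\sqrt{d_j}\le\Delta_j<2\sqrt{d_j},\qquad 8\sqrt\kappa\le T<16\sqrt\kappa,\qquad u_\ell=2^{-8-4\ell}.
$$

*Stochastic rounding* chooses one of the two adjacent grid points, using fresh random bits, so that the error has mean zero.

A block of level $\ell$ consists of $s=2^\ell$ consecutive steps and uses an approximation $\widehat A$ to $A$. There are two variants.

- **Random variant.** On each use, round every nonzero $A_{ij}$ independently and stochastically to a multiple of $u_\ell/\Delta_j$. For fixed $v$,
$$
\mathbb E\|(A-\widehat A)v\|^2\le\sum_jd_j\frac{u_\ell^2}{\Delta_j^2}v_j^2\le u_\ell^2\|v\|^2. \tag{4.1}
$$
- **Truncated variant.** Truncate every entry toward zero to a multiple of $u_\ell2^{-\lceil\log_2N_A\rceil}$. Then $\|A-\widehat A\|\le u_\ell$, so (4.1) holds in the form $\|(A-\widehat A)v\|\le u_\ell\|v\|$.

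In Algorithm 1, $f$ and $g$ are vector polynomials of degree at most two, stored by their three monomial coefficients. The second derivative $g''$ is a constant vector. Apart from line 1 and the formation of $\widehat A$, all operations in both algorithms are exact.

> **Algorithm 1.** $\mathrm{Block}(\ell,f)$
>
> 1. Stochastically round coordinate $i$ of each coefficient of $f$ to a multiple of $8^{-\ell}\Delta_i$.
> 2. If $\ell=0$, set $a=f(1)$ and return $g(t)=p(t)a$.
> 3. Set $h=2^{\ell-1}$ and $g_1=\mathrm{Block}(\ell-1,f)$.
> 4. Form $\widehat A$ at level $\ell$ and set $f_2(t)=f(t+h)-g_1''-\widehat Ag_1(t)$.
> 5. Set $g_2=\mathrm{Block}(\ell-1,f_2)$.
> 6. Return $g(t)=g_1(t+h)+g_2(t)$.

> **Algorithm 2.** Nested $s$-step method
>
> *Input:* $A,b,\kappa,\varepsilon$, and a power of two $S$ with $1\le S<2\sqrt m$.
>
> 1. Set $r_0=Sb$, $x=0$, and $K=\lceil\log_2(1440\sqrt m/(S\varepsilon))\rceil$.
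> 2. For $k=0,\dots,K-1$:
>    - Set $g=\mathrm{Block}(\log_2T,\ t\mapsto tr_k)$ and $y_k=g(0)/T$.
>    - Set $r_{k+1}=2(r_k-Ay_k)$ and $x=x+2^{-k}y_k/S$.
> 3. Return $x$.

We call one pass through the loop a *cycle*. Within a cycle, let $a_1,\dots,a_T$ be the vectors produced in line 2 of Algorithm 1.

Consider a block $J$ of length $s$, and count time from its start. Induction on the level shows that it returns

$$
g(t)=\sum_{\tau=1}^sp(t+s-\tau)a_\tau,\qquad g''=\sum_{\tau=1}^sa_\tau. \tag{4.2}
$$

Thus line 4 subtracts the contribution of the first half of the block from the equations for the second half.

Let $\rho_{J'}(t)$ be the error polynomial from line 1 of a block $J'$, evaluated at the position of step $t$ within $J'$. Let $\widehat A_{t,\tau}$ be the matrix used by the smallest block containing both $t$ and $\tau$. A second induction, using (4.2), gives

$$
a_t=f(t)+\sum_{t\in J'\subseteq J}\rho_{J'}(t)-\sum_{\tau=1}^{t-1}\bigl(I+p(t-\tau)\widehat A_{t,\tau}\bigr)a_\tau, \tag{4.3}
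$$

where $f$ is the input to $J$.

For the full cycle, (4.3) is (2.1) with $e=\xi+\eta$, where

$$
\xi_t=\sum_{J'\ni t}\rho_{J'}(t),\qquad
\eta_t=\sum_{\tau<t}p(t-\tau)(A-\widehat A_{t,\tau})a_\tau. \tag{4.4}
$$

Collect the coefficient errors from line 1 in a vector $\zeta$, multiplying those of level $\ell$ by $8^\ell$. An entry of $\zeta$ belonging to coordinate $i$ has modulus at most $\Delta_i$, and $\xi$ is a fixed linear function of $\zeta$.

**Lemma 4.2.** *In each cycle, $\|\xi\|\le\sqrt6\,\|\zeta\|\le12\sqrt{mT}$. In the truncated variant,*

$$
\|a\|\le3\sqrt T\,\|r_k\|+28\|\xi\|,\qquad
\|r_{k+1}\|\le\tfrac12\|r_k\|+\frac{60}{\sqrt T}\|\xi\|. \tag{4.5}
$$

*In the random variant, (4.5) holds with every norm replaced by $(\mathbb E\|\cdot\|^2)^{1/2}$.*

*Proof.* On a block of level $\ell$, we have $1+t^2+t^4\le3\cdot16^\ell$. If $\zeta^{(\ell)}$ is the part of $\zeta$ at that level, its contribution to $\xi$ has squared norm at most

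$$
64^{-\ell}\cdot2^\ell\cdot3\cdot16^\ell\,\|\zeta^{(\ell)}\|^2=3\cdot2^{-\ell}\|\zeta^{(\ell)}\|^2.
$$

The Cauchy–Schwarz inequality over levels gives $\|\xi\|\le\sqrt6\|\zeta\|$. There are fewer than $2T$ blocks and $\sum_i\Delta_i^2\le4m$, so $\|\zeta\|^2\le24mT$.

A block of level $\ell\ge1$ contributes $(A-\widehat A)g_1(t)$ to $\eta$ on its second half. Since $p(j)\le3h^2$ for $0\le j<2h$, (4.2) gives

$$
\sum_{t=1}^h\|g_1(t)\|^2\le9h^6\sum_{\tau=1}^h\|a_\tau\|^2.
$$

The matrix $\widehat A$ is formed after $g_1$, so (4.1) applies conditionally on $g_1$. Blocks of one level are disjoint. In the norm appropriate to the variant, we obtain

$$
\|\eta\|\le\sum_{\ell\ge1}3\cdot8^{\ell-1}u_\ell\,\|a\|\le2^{-9}\|a\|.
$$

All these norms are finite, since the variables take finitely many values. Lemma 4.1 now gives

$$
\|e\|\le\|\xi\|+2^{-9}\bigl(2\sqrt T\|r_k\|+14\|e\|\bigr),
$$

and hence $\|e\|\le2\|\xi\|+2^{-7}\sqrt T\|r_k\|$. Substituting into Lemma 4.1 and using $T\ge8\sqrt\kappa$ proves (4.5). ∎

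By induction, $\|r_k\|\le1440\sqrt m$ for every $k$. Since $b-Ax=2^{-K}r_K/S$, it follows that

$$
\|b-Ax\|\le\varepsilon,\qquad \|a\|\le C\sqrt{mT}\ \text{ in each cycle}. \tag{4.6}
$$

These bounds hold in root mean square for the random variant, and for every rounding outcome in the truncated variant.

### 4.3. Word lengths

For a block $J$ of level $\ell$, let $J^*$ be the block of level $\max(\ell,2)$ containing it. Define

$$
\alpha_{ij}=1+|A_{ij}|\Delta_j,\qquad
\beta_j(J)=1+\frac1{|J^*|}\sum_{\tau\in J^*}\frac{|a_{\tau,j}|}{\Delta_j},\qquad
R_i(J)=\sum_{j\sim i}\alpha_{ij}\beta_j(J).
$$

Note that $R_i\ge\max(d_i,\beta_i)$, and that $|\widehat A_{ij}|\Delta_j\le\alpha_{ij}$ in both variants.

**Lemma 4.3.** *In a block $J$ of level $\ell$:*

1. *Coordinate $j$ of each coefficient of $g_1$, $g_2$, and $g$ is a multiple of $\Delta_j/2$ with modulus at most $C^{\ell+1}\Delta_j\beta_j(J)$.*
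2. *Coordinate $i$ of each coefficient of the rounded $f$ and of $f_2$ has modulus at most $C^{\ell+1}\Delta_iR_i(J)$.*

*Proof.* Each $a_{\tau,j}$ is a multiple of $\Delta_j$, so the first claim follows from (4.2).

For the second claim, suppose first that $\ell\ge2$, and apply (4.3) at $t=1,2,3$. In coordinate $i$, the rounding errors of the proper subblocks total at most $\sum_{q\ge0}3\cdot2^{-q}\Delta_i=6\Delta_i$. The terms involving $a$ total at most $C2^\ell(\Delta_i\beta_i+R_i)$. This bounds three values of the rounded quadratic $f$, and interpolation bounds its coefficients. Line 4 then gives the bound for $f_2$.

If $\ell<2$, the polynomials arise from those of $J^*$ by a bounded number of applications of lines 1 and 4. The same bounds follow with a larger constant. ∎

The coefficients in Lemma 4.3 have $O(\ell+1)$ fractional digits. This is true for every matrix in the random variant, and for bounded $N_A$ in the truncated variant.

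## 5. Arithmetic and communication costs

### 5.1. Bit operations

**Theorem 5.1.** *Assume (1.1), and choose $\sqrt m\le S<2\sqrt m$. The random variant returns $x$ with $\mathbb E\|b-Ax\|^2\le\varepsilon^2$ in an expected*

$$
O\bigl(m(\sqrt\kappa+L^2)\log(1/\varepsilon)\bigr)
$$

*bit operations, counted as in section 2.1, with an absolute constant.*

*If $N_A$ is bounded, the truncated variant, with rounding toward zero in line 1 of Algorithm 1, is deterministic. It attains $\|b-Ax\|\le\varepsilon$ within the same bound.*

*Proof.* The accuracy is given by (4.6), and $K=O(\log(1/\varepsilon))$. We precompute the numbers $\Delta_j$ and $A_{ij}\Delta_j$ in $O(mL)$ operations.

Consider a block of level $\ell$. We charge it for rounding the inputs of its two children.

*Products.* To round $A_{ij}\Delta_j$ stochastically, copy its leading digits and toss a coin until the first head. If this occurs on toss $q$, increase the modulus by $u_\ell$ exactly when the $q$th discarded digit is one. If the digits run out first, make no increase. This rounding is unbiased and examines $O(1)$ further digits in expectation.

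Evaluate each product as $(\widehat A_{ij}\Delta_j)(g_{1,j}/\Delta_j)$. By Lemma 4.3, the factors have $O(\ell+1+\log\alpha_{ij})$ and $O(\ell+1+\log\beta_j)$ digits. The product therefore costs $O((\ell+1)^2\alpha_{ij}\beta_j)$.

*Row sums.* Add the products in row $i$ pairwise, in a balanced tree. For a set $U$ of column indices, put $R_U=\sum_{j\in U}\alpha_{ij}\beta_j$. The partial sum over $U$ and its operands have $O(\ell+1+\log R_U)=O((\ell+1)\sqrt{R_U})$ digits. At height $q$ there are at most $3d_i2^{-q}$ disjoint sets, so

$$
\sum_U\sqrt{R_U}\le\sqrt{3d_i2^{-q}R_i}\le2\cdot2^{-q/2}R_i.
$$

The whole row sum thus costs $O((\ell+1)R_i)$.

*Other operations.* There remain $O(1)$ additions, shifts, roundings, and multiplications by fixed constants per coordinate. By Lemma 4.3 and $\Delta_i\le2R_i$, they cost $O((\ell+1)R_i)$ in coordinate $i$.

The columns of $A$ have norm at most one, so

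$$
\sum_{i\sim j}\alpha_{ij}\le d_j+\Delta_j\sqrt{d_j}\le3d_j.
$$

Apart from the coin tosses for $\widehat A$, which add $O(m)$ in expectation, the block therefore costs $O((\ell+1)^2\sum_jd_j\beta_j(J))$. Moreover,

$$
\sum_{J\text{ of level }\ell}\beta_j(J)=2^{-\ell}\Bigl(T+\sum_{\tau\le T}|a_{\tau,j}|/\Delta_j\Bigr).
$$

Since $\sum_\ell(\ell+1)^22^{-\ell}$ converges, all blocks of a cycle together cost at most

$$
C\Bigl(mT+\sum_{\tau,j}\sqrt{d_j}\,|a_{\tau,j}|\Bigr)\le C\bigl(mT+\sqrt{mT}\,\|a\|\bigr).
$$

By (4.6), the expectation is $O(mT)$.

*Outer updates.* It remains to count the updates in Algorithm 2 and the first rounding in each cycle. The entries of $r_k$ are multiples of $2^{-P}/T$. Let $V$ be the sum of $\|a\|+\|r_k\|$ over all cycles. Every number involved has $O(L+\ln(e+V))$ digits, where $e$ here is Euler's number. The cost per cycle is $O(m(L^2+\ln^2(e+V)))$.

The function $\ln^2(e+v)$ is concave for $v\ge0$, and $\mathbb EV\le CK\sqrt{mT}$. By Jensen's inequality, the expected cost per cycle is $O(mL^2)$.

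Summing over the $K$ cycles proves the first assertion. In the truncated variant with bounded $N_A$, all the estimates hold for every rounding outcome. This proves the second. ∎

### 5.2. One-bit messages

A bound on average word length does not by itself bound parallel time. At nearly every step, some processor may have an unusually long word. We let each processor wait only for its neighbors, and show that long words are rare along every chain of dependencies.

**Theorem 5.2.** *Assume (1.1) and that $N_A$ is bounded. The truncated variant with $S=1$ can be run on the one-bit network so that its output always satisfies $\|b-Ax\|\le\varepsilon$. With probability at least $1-\varepsilon/n$, all processors finish within*

$$
O\bigl((\sqrt\kappa+L^2)\log(n/\varepsilon)\bigr)
$$

*rounds.*

*Proof.* The accuracy again follows from (4.6). Now $K=\Theta(\log(n/\varepsilon))$. Put $N=KT$.

*Tasks.* Communication is needed only for products with $A$ or $\widehat A$. Omit the last residual update, which does not affect $x$, and cut each processor's program immediately before each product. This gives $N$ tasks. Each task computes one coordinate of one vector $a_t$, then sends the entries needed for the next product.

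Messages use a self-delimiting code with constant expansion. A processor starts a task when all its neighbors have completed the preceding task. Neighbors are therefore never more than one task apart, and two buffer tapes per link suffice.

*Cost of a task.* For step $t$ of a cycle, let $\ell_t\ge1$ be the largest $\ell\le\log_2T$ such that $2^\ell$ divides $t-1$ or $t$. Let $J_t$ be the block of level $\min(\ell_t+1,\log_2T)$ containing $t$. Apart from the outer updates, task $t$ involves only $J_t$ and its subblocks. Define

$$
\Gamma(i,t)=\sum_{j\sim i}\beta_j(J_t).
$$

For a subblock $J'$, we have $\beta_j(J')\le2^{\ell_t+1}\beta_j(J_t)$. By Lemma 4.3, the variables and messages of this task have $O(\ell_t+\log\Gamma(i,t))$ digits.

Store digit $q$ of a variable of level $\ell$, counted outward from the binary point, at a tape position $O((\ell+q+1)^2)$. Keep one flag per level to record which half is running. Erase variables when their call returns, and return the heads after each task. The entries of $A$ and the outer variables occupy separate tapes.

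The time for the task, including communication, is then polynomial in $\ell_t+\log\Gamma(i,t)$. Every such polynomial is bounded by

$$
C\bigl(\ell_t^{\,C}+\Gamma(i,t)\bigr). \tag{5.1}
$$

By (4.6), the outer variables always have $O(L)$ digits. Their updates and rounding add $O(L^2)$ rounds per cycle. At most $2T/2^\ell$ steps of a cycle have $\ell_t=\ell$, so the terms $\ell_t^C$ sum to $O(N)$ over the whole run.

*Chains.* Number the tasks $1,\dots,N$ across cycles. A chain is a sequence $i_1\sim i_2\sim\dots\sim i_N$. There are at most $nN_A^N$ chains. By induction on the task number, the completion time is at most the largest sum of task times along a chain. It therefore suffices to prove that, with the stated probability,

$$
\sum_{t=1}^N\Gamma(i_t,t)\le CN\qquad\text{for every chain}. \tag{5.2}
$$

Fix a chain and define the deterministic weights

$$
w_{\tau,j}=\sum_{t:\ \tau\in J_t,\ j\sim i_t}\frac1{|J_t|}.
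$$

For fixed $\tau$ and $\ell$, at most four tasks have $\ell_t=\ell$ and $\tau\in J_t$. Each has $|J_t|\ge2^\ell$. Hence

$$
\sum_jw_{\tau,j}\le W:=4N_A,\qquad
\sum_t\Gamma(i_t,t)\le N_AN+\sum_{\tau,j}w_{\tau,j}|a_{\tau,j}|. \tag{5.3}
$$

*Dependence on the rounding errors.* From now on, $a$, $\xi$, and $\zeta$ include all cycles. In the truncated variant, the matrices in (4.4) are fixed. Equations (2.1), (2.2), and (4.4), together with the residual update, therefore make $a$ a fixed linear function of $(b,\zeta)$:

$$
a=\bar a+Z,\qquad Z=\mathcal M\zeta,
$$

where $\bar a$ is deterministic.

The proofs of (4.5) and of $\|\xi\|\le\sqrt6\|\zeta\|$ apply to arbitrary real $b$ and $\zeta$. Taking $\zeta=0$ gives $\|r_k\|\le2^{-k}$, and so $\|\bar a\|^2\le12T$. Taking $b=0$ gives

$$
\Bigl(\sum_k\|r_k\|^2\Bigr)^{1/2}\le\frac{120}{\sqrt T}\|\xi\|,
$$

and so $\|\mathcal M\|\le388\sqrt6<10^3$.

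List the entries of $\zeta$ in the order of a sequential execution. They are martingale differences, each confined conditionally to an interval of length at most $2\sqrt{N_A}$. Hoeffding's lemma [9] states that a centered variable $U$ in an interval of length $d$ satisfies $\mathbb E\exp(\theta U)\le\exp(\theta^2d^2/8)$. Applying it successively gives, for every fixed $v$,

$$
\mathbb E\exp\langle v,Z\rangle\le\exp(\sigma^2\|v\|^2/2),\qquad \sigma^2=10^6N_A. \tag{5.4}
$$

*Concentration.* Let $\theta=1/(4\sigma^2W)$, and let the $\gamma_{\tau,j}$ be independent standard normal variables, independent of $Z$. Suppressing indices and using (5.4),

$$
\begin{aligned}
\mathbb E\exp\Bigl(\theta\sum wZ^2\Bigr)
&=\mathbb E\exp\Bigl(\sum\sqrt{2\theta w}\,\gamma Z\Bigr)\\
&\le\mathbb E\exp\Bigl(\sigma^2\theta\sum w\gamma^2\Bigr)
=\prod\Bigl(1-\frac w{2W}\Bigr)^{-1/2}\le\exp(N/2).
\end{aligned}
$$

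The last inequality uses $w\le W$ and $\sum w\le WN$.

Apply Markov's inequality and a union bound over the chains, noting that $\log n=O(N)$. With probability at least $1-\exp(-N)\ge1-\varepsilon/n$, every chain satisfies $\sum wZ^2\le CN$. Entrywise, $|a|\le1+\bar a^2+Z^2$. On this event,

$$
\sum w|a|\le WN+12WT+CN.
$$

Together with (5.3), this proves (5.2). The total time is $O(N+KL^2)$. ∎

### 5.3. A lower bound for unlimited messages

The following is the standard argument that information travels one edge per round. We include it in the form needed to compare with Theorem 5.2.

**Theorem 5.3.** *Let $\kappa\ge4$ be a power of two, $P\ge1+\log_2\kappa$, and $\varepsilon\le1/\kappa$. There is a tridiagonal $A$ satisfying (1.1) with the following property. Suppose that an algorithm on its graph, with unlimited messages and local computation, attains $\|b-Ax\|\le\varepsilon$ within $M$ rounds with probability at least $3/4$, for every $b$ satisfying (1.1). Then*

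$$
M+2\ge\min\Bigl\{n,\ \tfrac1{18}\sqrt\kappa\,\ln(1/\varepsilon)\Bigr\}.
$$

*Proof.* Give $A$ diagonal entries $1/2$ and off-diagonal entries $-(1-2/\kappa)/4$. Its spectrum lies in $[1/\kappa,1]$. Put $H=M+2$, and assume $H\le n$.

Let $b$ be the first coordinate vector. Run the algorithm on $b$ and $-b$ with the same random bits. With positive probability both runs succeed. Half the difference of their outputs is then a vector $\bar x$ with $\|b-A\bar x\|\le\varepsilon$. Processors beyond $M+1$ cannot distinguish the runs, so $\bar x$ is supported on the first $H-1$ coordinates.

Let $v_j=\sinh(j\omega)/\sinh\omega$, where $\omega>0$ and $\cosh\omega=(1-2/\kappa)^{-1}$. Then

$$
(Av)_j=0\quad(j<n),\qquad \omega\le3/\sqrt\kappa,\qquad v_j\le j\exp(j\omega).
$$

The residual of $\bar x$ is supported on the first $H$ coordinates, so

$$
1=\langle v,b-A\bar x\rangle\le\varepsilon H^{3/2}\exp(3H/\sqrt\kappa)
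\le\varepsilon\kappa^{3/4}\exp\Bigl(\frac{9H}{2\sqrt\kappa}\Bigr).
$$

Since $\varepsilon\kappa^{3/4}\le\varepsilon^{1/4}$, the claim follows. ∎

For parameters as in Theorem 5.3, the bound of Theorem 5.2 is therefore optimal up to a constant whenever

$$
\kappa\ge L^4,\qquad \varepsilon\le1/n,\qquad n\ge\sqrt\kappa\ln(1/\varepsilon).
$$

An example is $\kappa=n=1/\varepsilon$ with $P=O(\log n)$ and $n$ large.

### 5.4. Boolean circuits

A circuit must fix its word lengths before seeing the data. The chain estimate allows this at a constant cost in the leading term.

**Corollary 5.4.** *Fix $P$, $\kappa$, $\varepsilon$, and a sparsity pattern with bounded $N_A$. There is a Boolean circuit with bounded fan-in, random input bits, and size*

$$
O\bigl(n(\sqrt\kappa+L^6)\log(n/\varepsilon)\bigr)
$$

*that, for every $A,b$ with this pattern satisfying (1.1), outputs $x$ with $\|b-Ax\|\le\varepsilon$ with probability at least $1-\varepsilon/n$.*

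*Proof.* Use the tasks and tape layout of Theorem 5.2. Each processor writes its messages alternately to two tapes, which its neighbors read directly. Task counters modulo three determine when a task is ready.

Pad each task so that its running time depends only on the data present at its start. It is then independent of the random bits used in that task. Polynomial padding suffices for the inner operations, so task $t$ at processor $i$ takes time

$$
\rho\le C\bigl(\ell_t+\log\Gamma(i,t)\bigr)^C,
$$

with an additional $O(L^2)$ for the outer updates.

The circuit consists of stages $q=1,2,\dots$. If $2^\nu$ is the largest power of two dividing $q$, give stage $q$ the budget $B_q=2^{\lfloor\nu/3\rfloor}$. At each processor, the stage simulates $B_q$ machine steps of the next task on the first $B_q+1$ cells of each tape. The usual computation tableau does this with $O(B_q^2)$ gates.

The result is kept if the task was ready and has finished. Otherwise the previous state is kept. Acceptance does not depend on the random bits of that attempt, so the computed values have the same distribution as before.

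The first $M$ stages have total size

$$
O\Bigl(n\sum_{q\le M}B_q^2\Bigr)=O\Bigl(nM\sum_{\nu\ge0}2^{-\nu/3}\Bigr)=O(nM).
$$

A ready task of duration $\rho$ is completed within $8\rho^3$ stages. This waiting time again satisfies (5.1), with an additional $O(L^6)$ per cycle. By (5.2), $M=O(N+KL^6)$ stages suffice with the stated probability. ∎

## 6. Conclusions and future work

Under (1.1) and for $\kappa\ge L^4$, a positive definite system can be solved with an expected number of bit operations of the same order as the classical arithmetic count for CG. For matrices with bounded row counts, the same convergence rate can be achieved with one-bit messages and no global synchronization, with $\log(n/\varepsilon)$ in place of $\log(1/\varepsilon)$. Within a cycle, the precision is determined by the length of the block that has just ended, and half of the products occur at the lowest level.

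Theorem 5.1 and Corollary 5.4 also apply to nonsymmetric matrices with bounded row and column counts and singular values in $[1/\kappa,1]$. Form $AA^T$ exactly, solve $AA^Tz=b$, and return $x=A^Tz$. The residual is unchanged, and $\sqrt\kappa$ is replaced by $\kappa$. See [4] for lower bounds on the number of matrix-vector products for general systems.

We have not optimized the constants or tested the method numerically, so the results do not establish a speedup on present hardware. Three theoretical questions remain: whether Theorem 5.2 can be made deterministic, whether its constant can be made independent of $N_A$ when local computation is free, and whether constant average word length is compatible with the faster convergence of CG on clustered spectra.

## References

[1] E. Carson, *The adaptive s-step conjugate gradient method*, arXiv:1701.03989, 2017.

[2] E. Carson and T. Gergelits, *Mixed precision s-step Lanczos and conjugate gradient algorithms*, arXiv:2103.09210, 2021.

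[3] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order*, Ann. of Math., 158 (2003).

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[5] S. Gratton, E. Simon, and Ph. L. Toint, *Minimizing convex quadratics with variable precision Krylov methods*, arXiv:1807.07476, 2018.

[6] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989).

[7] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987).

[8] E. Hairer, Ch. Lubich, and M. Schlichte, *Fast numerical solution of nonlinear Volterra convolution equations*, SIAM J. Sci. Statist. Comput., 6 (1985).

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

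[10] D. Hsu, S. M. Kakade, and T. Zhang, *A tail inequality for quadratic forms of subgaussian random vectors*, Electron. Commun. Probab., 17 (2012).

[11] J. A. Kelner, *Solving linear systems in $\widetilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations*, arXiv:2609.38101, 2026.

[12] A. Kiełbasiński, *Iterative refinement for linear systems in variable-precision arithmetic*, BIT, 21 (1981).

[13] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, arXiv:1609.04905, 2016.

[14] T. Li, M. Fu, L. Xie, and J.-F. Zhang, *Distributed consensus with limited communication data rate*, IEEE Trans. Automat. Control, 56 (2011).

[15] C.-Y. Lin, V. Kostina, and B. Hassibi, *Differentially quantized gradient methods*, IEEE Trans. Inform. Theory, 68 (2022).

[16] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788, 2017.

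[17] Yu. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983).

[18] V. Pan and J. Reif, *Compact multigrid*, SIAM J. Sci. Statist. Comput., 13 (1992).

[19] S. Rajsbaum and M. Sidi, *On the performance of synchronized programs in distributed networks with random processing times and transmission delays*, IEEE Trans. Parallel Distrib. Syst., 5 (1994).

[20] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003).

[21] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004).

[22] J. Zhang and P. Jaillet, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, arXiv:2506.15387, 2025.
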